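\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{A Short Proof of the Minimax Guarantee\\ for Competitive Opinion Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In competitive opinion optimization, a leader and an adversary change the internal opinions in a social network, one to lower the sum of expressed opinions and the other to raise it. The main theorem of Chen, Lu, Lin and Fu says that a random iterate of follow-the-perturbed-leader is an approximate minimax strategy for the leader. We give a short, self-contained proof based on one pointwise inequality. It uses no regret theorem, does not need linear losses, and removes the multiplicative error. We also examine the width of the perturbation. The printed width suffices for the additive cost. When the adversary can overwrite the leader, we show that it must in general be corrected to obtain the stated constant.
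\end{abstract}

\section{Introduction}

In the model of Friedkin and Johnsen~\cite{fj}, each member of a social network holds a fixed internal opinion and expresses a weighted average of it and the opinions of her neighbors. The resulting state is the Nash equilibrium of a game with quadratic costs~\cite{bko}. Gionis, Terzi and Tsaparas~\cite{gtt} asked how a single designer can maximize the sum of the expressed opinions.

Chen, Lu, Lin and Fu~\cite{cllf} study two opposing designers, each with a budget $k$ for changing the internal opinions of the $n$ nodes. The min player simulates $T$ steps of follow-the-perturbed-leader against a best-responding adversary and outputs her strategy at a random step $T_{\min}$. Let $f$ be her cost and $v=\min_x\max_y f(x,y)$. Their main result \cite[Theorem~3]{cllf} states that, for some constant $0<\delta\le1$ and with probability at least $1-2/T$,
\begin{equation}\label{eq:source}
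\max_{y} f\big(\E[x^{(T_{\min})}],y\big)\le(1+\delta)\,v+\frac{\sqrt{\ln T}+2(1+\delta)n^{3/2}}{\sqrt T}.
\end{equation}
Their proof rests on the regret theorem of Kalai and Vempala~\cite{kv}.

\subsubsection{Our Results: A One-Inequality Proof.}
We prove this guarantee directly, with $\delta=k/n$ and with $v$ in place of $(1+\delta)v$. The idea is to add $n$ to a single coordinate of the perturbation. This bounds the effect of the next loss at the corresponding node. The influence weights of the nodes sum to $n$, so the $n$ bounds can simply be averaged. The proof consists of Lemma~\ref{lem:key} and a telescoping sum. The only outside result is a concentration inequality for the sampling step.

Three versions of the cost appear in \cite{cllf}. We call them additive, overwriting and clipped, and we treat all three. The perturbation there is uniform on $[0,W]^n$ with $W=\sqrt T$. However, the constant $2n^{3/2}$ is taken from the optimally tuned bound of \cite{kv}, which for the parameters in \cite[Appendix~D]{cllf} requires $W=\sqrt{nT}$. We therefore keep $W$ as a parameter.
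\begin{itemize}
\item In the overwriting and clipped games, the guarantee holds on every network with $W=\sqrt{nT}$. With $W=\sqrt T$ it holds with $n^2$ in place of $n^{3/2}$ (Theorem~\ref{thm:main}).
\item With $W=\sqrt T$, the stated constant is correct in the additive game. It is also correct in the overwriting game if no node has influence above $\sqrt n$. On general networks it is false for the overwriting game, so the change of width cannot be avoided (Proposition~\ref{pro:width}).
\end{itemize}
We do not address the separate results of \cite[Sect.~4]{cllf} on optimistic gradient dynamics.

\subsubsection{Related Work}

\paragraph{Follow-the-Perturbed-Leader.}
The algorithm goes back to Hannan~\cite{hannan}. The analysis in \cite{kv} first shows by induction that a player who sees one step ahead has small regret. It then compares consecutive leaders by overlapping two $n$-dimensional cubes, which requires linear losses. We instead track the expected perturbed minimum, the potential used by Abernethy, Lee, Sinha and Tewari~\cite{alst}.

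\paragraph{Non-Convex Losses.}
The clipped cost is not convex, so \cite{kv} does not apply to it. The closest arguments to ours are those of Agarwal, Gonen and Hazan~\cite{agh} and of Suggala and Netrapalli~\cite{sn}; see also \cite[Sect.~14.3]{hazan} and \cite{cpt}. We take from \cite{agh} the idea of shifting one coordinate of the noise, and from \cite{sn} a shift proportional to the dimension. The proof in \cite{sn} bounds the distance between consecutive leaders, using two monotonicity lemmas, a case distinction and a self-bounding inequality. For our separable costs, one averaging step replaces all of this, and consecutive leaders are never compared. That step is our contribution; the order of the regret bound is not new.

\paragraph{No-Regret Play in Games.}
Obtaining a minimax strategy by averaging no-regret play against best responses is the argument of Freund and Schapire~\cite{fs}. We use it as \cite{cllf} does.

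\section{Preliminaries}

A network on $n$ nodes has weights $w_{ij}\ge0$, with $w_{ii}>0$, and internal opinions $s\in[-1,1]^n$. At equilibrium, the expressed opinion of node $i$ is the average of $s_i$, with weight $w_{ii}$, and the expressed opinions of the nodes $j\ne i$, with weights $w_{ij}$. The vector of expressed opinions is therefore $Qs$, where the row-stochastic matrix $Q$ consists of absorption probabilities of a random walk~\cite{gtt}. Its entries sum to $\ell\cdot s$, where the \emph{influence} $\ell_i$ is the $i$th column sum of $Q$. All we need is
\[
\ell_i\ge0,\qquad \textstyle\sum_i\ell_i=n .
\]

\subsection{Competitive Opinion Optimization}

Fix a budget $1\le k\le n$. The players choose $x\in\X$ and $y\in\Y$, and the internal opinion of node $i$ becomes $\varphi_i(x_i,y_i)$. The min player pays
\[
f(x,y)=\sum_i\ell_i\,\varphi_i(x_i,y_i).
\]
Let $\clip(a)$ be the point of $[-1,1]$ nearest to $a$. The three games are as follows.
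\begin{itemize}
\item \emph{Additive} \cite[Eq.~(4)]{cllf}. Both $\X$ and $\Y$ are the $\ell_1$-ball of radius $k$, and $\varphi_i(a,b)=s_i+a+b$.
\item \emph{Clipped} \cite[Sect.~2.1]{cllf}. The sets are the same, and $\varphi_i(a,b)=\clip(s_i+a+b)$.
\item \emph{Overwriting} (\cite[Appendix~C]{cllf} and the earlier version of that paper). The leader sets at most $k$ opinions to $-1$, and then the adversary sets at most $k$ opinions to $1$. Thus $x_i\in\{0,-1-s_i\}$ and $y_i\in\{0,1\}$, and each vector has at most $k$ nonzero entries. Here $\varphi_i(a,1)=1$ and $\varphi_i(a,0)=\clip(s_i+a)$.
\end{itemize}
In all three games the strategy sets are compact, $f$ is continuous, and
\begin{equation}\label{eq:budget}
\textstyle\sum_i\max\{z_i-z_i',0\}\le2k\qquad\text{for all }z,z'\in\X .
\end{equation}
In the clipped and overwriting games, moreover,
\begin{equation}\label{eq:mono}
\varphi_i(\cdot,b)\text{ is nondecreasing, $1$-Lipschitz, and takes values in }[-1,1].
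\end{equation}
Theorem~\ref{thm:main} uses only these properties. In particular, it also allows fractional strategies in the overwriting game.

\subsection{Performance Measure}

We measure the random output by
\[
\err=\max_{y\in\Y}\E\,f(x^{(T_{\min})},y)-v,\qquad v=\min_{x\in\X}\max_{y\in\Y}f(x,y).
\]
In the additive and overwriting games, $f(\cdot,y)$ is affine on the convex hull of $\X$, so the first term is the left side of \eqref{eq:source}. The proof in \cite{cllf} relies on this identity. It fails in the clipped game, where we bound the expected cost and make no claim about the cost of the expected vector. Our goal is
\begin{equation}\label{eq:goal}
\err\le\frac{\sqrt{\ln T}+2(1+\delta)n^{3/2}}{\sqrt T},\qquad\delta=\frac kn .
\end{equation}
This implies \eqref{eq:source} for every $\delta\in[k/n,1]$, with $(1+\delta)v$ read as $v+\delta|v|$ when $v<0$.\footnote{That reading is forced. In the overwriting game with all $s_i=-1$, all $\ell_i=1$ and $k<n/2$, the leader's only strategy is $0$. The left side of \eqref{eq:source} is then $v=2k-n<(1+\delta)v+o(1)$ only if $\delta=0$.}

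\section{Randomized Algorithm for the Leader's Strategy}

\subsection{Simulating the Perturbed Leader}

Given the adversary's moves $y^{(1)},\dots,y^{(t-1)}$ and a vector $R\in\mathbb{R}^n$, let
\[
G_t(z,R)=\sum_{\tau<t}f(z,y^{(\tau)})+R\cdot z,
\]
and let $x_t(R)$ be the lexicographically first minimizer of $G_t(\cdot,R)$ on $\X$. Inside expectations, $R$ is uniform on $[0,W]^n$. Let $T\ge2$ and $\epsilon=\sqrt{\ln T/T}$. Algorithm~\ref{alg} is the algorithm of \cite{cllf}, with the width $W$ and the sample size $r$ left as parameters.

\begin{algorithm}[ht]
\caption{The leader's randomized strategy}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $T_{\min}$ uniformly from $\{1,\dots,T\}$.
\FOR{$t=1$ to $T_{\min}$}
\STATE Set $x^{(t)}=x_t(R_t)$, with $R_t$ uniform on $[0,W]^n$.
\STATE Draw $r$ fresh samples of $x_t(R)$, and let $y^{(t)}\in\Y$ maximize their average cost.
\ENDFOR
\STATE Output $x^{(T_{\min})}$.
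\end{algorithmic}
\end{algorithm}

In the overwriting game, both optimizations amount to picking the $k$ largest of $n$ numbers. We make no claim about their running time in the clipped game.

For the analysis we let the loop continue to step $T$, which does not change the output. The sequence $y^{(1)},\dots,y^{(T)}$ depends only on the samples, and ``with probability'' refers to them. Expectations, including the one in $\err$, are taken with this sequence fixed.

\begin{proposition}\label{pro:adv}
Assume \eqref{eq:mono}, and let $r=\lceil8n^2\epsilon^{-2}\ln(nT^2)\rceil$. With probability at least $1-2/T$,
\[
\E f(x_t(R),y)\le\E f(x_t(R),y^{(t)})+\epsilon\qquad\text{for all $t\le T$ and }y\in\Y .
\]
\end{proposition}
The routine proof is in Appendix~\ref{app:adv}. We use this value of $r$ from now on.

\subsection{Equilibrium Strategy Analysis}

Let $\Phi_t=\E\min_{z\in\X}G_t(z,R)$. Each step raises this potential by almost the leader's expected loss.

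\begin{lemma}\label{lem:key}
Under \eqref{eq:mono}, $\;\Phi_{t+1}-\Phi_t\ge\E f(x_t(R),y^{(t)})-2n^2/W$.
\end{lemma}

\begin{proof}
Fix $R$, and write $G=G_t(\cdot,R)$ and $\varphi_i=\varphi_i(\cdot,y_i^{(t)})$. Let $\xi_i$ be the $i$th coordinate of $x_t(R+ne_i)$, where $e_i$ is the $i$th unit vector. This point minimizes $G(z)+nz_i$, so every $z\in\X$ satisfies $G(z)+nz_i\ge\min G+n\xi_i$. Since also $G(z)\ge\min G$, property \eqref{eq:mono} gives
\[
G(z)-\min G\;\ge\;n\max\{\xi_i-z_i,0\}\;\ge\;n\big(\varphi_i(\xi_i)-\varphi_i(z_i)\big).
\]
Average over $i$ with weights $\ell_i/n$, and move $\sum_i\ell_i\varphi_i(z_i)=f(z,y^{(t)})$ to the left:
\begin{equation}\label{eq:point}
G_{t+1}(z,R)-\min G\;\ge\;\sum_i\ell_i\,\varphi_i(\xi_i)\qquad\text{for all }z\in\X .
\end{equation}
Now minimize over $z$ and take expectations. For any measurable $h:\mathbb{R}\to[-1,1]$ and $a\ge0$,
\begin{equation}\label{eq:shift}
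\E h(R_i+a)-\E h(R_i)=\frac1W\Big(\int_W^{W+a}h-\int_0^a h\Big)\ge-\frac{2a}{W}.
\end{equation}
With $a=n$ and the other coordinates of $R$ fixed, this gives $\E\varphi_i(\xi_i)\ge\E\varphi_i(x_t(R)_i)-2n/W$. The lemma follows because $\sum_i\ell_i=n$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
In any game satisfying \eqref{eq:budget} and \eqref{eq:mono}, with probability at least $1-2/T$,
\[
\err\le\frac{2kW}{T}+\frac{2n^2}{W}+\sqrt{\frac{\ln T}{T}} .
\]
For $W=\sqrt{nT}$, this is exactly \eqref{eq:goal}.
\end{theorem}

\begin{proof}
Let $x^*$ attain $v$. Evaluating $G_{T+1}$ at $x^*$ and using \eqref{eq:budget} gives
\[
\Phi_{T+1}-\Phi_1\le Tv+\E\big[R\cdot(x^*-x_1(R))\big]\le Tv+2kW .
\]
On the event of Proposition~\ref{pro:adv}, Lemma~\ref{lem:key} then shows that every $y\in\Y$ satisfies
\[
\E f(x^{(T_{\min})},y)=\frac1T\sum_{t=1}^T\E f(x_t(R),y)
\le\frac1T\sum_{t=1}^T\Big(\Phi_{t+1}-\Phi_t+\frac{2n^2}{W}+\epsilon\Big)
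\le v+\frac{2kW}{T}+\frac{2n^2}{W}+\epsilon .
\]
For $W=\sqrt{nT}$, the two middle terms sum to $2(1+k/n)n^{3/2}/\sqrt T$. \qed
\end{proof}

This completes the proof of the guarantee. It remains to see what holds at the width printed in \cite{cllf}.

\begin{proposition}\label{pro:width}
Let $W=\sqrt T$.
\begin{enumerate}
\item[(a)] In the additive game, \eqref{eq:goal} holds with certainty whenever $T\ge k^2/n$.
\item[(b)] In the overwriting game, \eqref{eq:goal} holds with probability at least $1-2/T$ whenever $\sum_i\ell_i^2\le n^{3/2}$, and in particular whenever $\max_i\ell_i\le\sqrt n$.
\item[(c)] There are an overwriting game and a horizon $T$ for which \eqref{eq:source} fails with certainty for every $\delta\in[0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
We prove (a) here, and (b) and (c) in Appendices~\ref{app:b} and~\ref{app:c}. In the additive game, $f(x,y)$ is $\ell\cdot x$ plus terms free of $x$, so the adversary plays no role. The point $x_t=x_t(R)$ attains $\Psi_t=\min_{z\in\X}((t-1)\ell+R)\cdot z$, and $\err=\frac1T\sum_t\E[\ell\cdot(x_t-x^*)]$, where $x^*$ minimizes $\ell\cdot x$. For $t\ge2$ we have $\ell\cdot x_t\le\Psi_t-\Psi_{t-1}$. Also $\Psi_T-\Psi_1\le(T-1)\,\ell\cdot x^*+R\cdot(x^*-x_1)$. Hence, by \eqref{eq:budget},
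\[
\sum_{t=1}^T\ell\cdot(x_t-x^*)\le R\cdot(x^*-x_1)+\ell\cdot(x_1-x^*)\le2k\sqrt T+2kn .
\]
Divide by $T$. Since $k\le\sqrt{nT}$, we get $\err\le2(k+n^{3/2})/\sqrt T$, which implies \eqref{eq:goal}. \qed
\end{proof}

The condition in (a) only excludes horizons $T<n$. For these, the error term of \eqref{eq:source} exceeds $2n$, the whole range of a sum of $n$ opinions in $[-1,1]$. Some condition is needed because unclipped opinions can leave that interval. For example, if $s=0$, $k=n$, $\max_i\ell_i\ge n/2$ and $T=3$, then $v=0$ and the first iterate alone makes $\err$ of order $n^2$.

\section{Discussions and Future Work}

The proof gives somewhat more than \eqref{eq:source}. Choosing $W=n\sqrt{T/k}$ in Theorem~\ref{thm:main} yields $\err\le(4n\sqrt k+\sqrt{\ln T})/\sqrt T$, which has a better order when $k\ll n$. Drawing $x^*$ at random shows that $v$ may be replaced by the value of the leader's best mixed strategy. The adversary's budget is never used, so the two budgets may differ.

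We do not know whether the width $\sqrt T$ gives the constant $n^{3/2}$ in the clipped game. We also leave open how efficiently the two optimizations in Algorithm~\ref{alg} can be carried out there.

\appendix

\section{Proof of Proposition~\ref{pro:adv}}\label{app:adv}

We use the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}: if $\hat F$ is the empirical distribution function of $r$ independent samples from a distribution function $F$, then $\Pr[\sup|\hat F-F|>\eta]\le2e^{-2r\eta^2}$. In the overwriting game each coordinate takes at most two values, and this is just Hoeffding's inequality, as used in \cite{cllf}.

Apply it with $\eta=\epsilon/(4n)$ to each coordinate of $x_t(R)$ at each step, conditionally on the earlier steps. Each of these $nT$ applications fails with probability at most $2/(nT^2)$. Suppose none fails. By \eqref{eq:mono},
\[
\varphi_i(a,b)=-1+\int_{-1}^1\mathbf 1[\varphi_i(a,b)>\theta]\,d\theta
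\]
is a mixture of indicators of half-lines in $a$. Its empirical and true means therefore differ by at most $2\eta$, for all $b$ at once. Hence the empirical and expected costs differ by at most $2\eta n=\epsilon/2$ for all $y$. A maximizer of the former is thus within $\epsilon$ of maximizing the latter. \qed

\section{Proof of Proposition~\ref{pro:width}(b)}\label{app:b}

Let $N_i$ be the number of steps before $t$ at which the adversary did not select node $i$. Then $x_t(R)$ selects the $k$ nodes with the largest scores $(1+s_i)(\ell_iN_i+R_i)$. Nodes with $s_i=-1$ always have $x_i=0$, and the other scores are almost surely positive and distinct.

From step $t$ to step $t+1$ no score falls, and the score of $i$ rises by at most $(1+s_i)\ell_i$. So if $x_{t+1}(R)$ selects $i$, then so does $x_t(R+\ell_ie_i)$. That is, $x_{t+1}(R)_i\ge x_t(R+\ell_ie_i)_i$ almost surely, and
\[
\min G_{t+1}(\cdot,R)-\min G_t(\cdot,R)\ge f(x_{t+1}(R),y^{(t)})\ge\sum_i\ell_i\,\varphi_i\big(x_t(R+\ell_ie_i)_i,\,y_i^{(t)}\big).
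\]
This is \eqref{eq:point} with shift $\ell_i$ instead of $n$. By \eqref{eq:shift}, Lemma~\ref{lem:key} holds with $\sum_i\ell_i^2$ in place of $n^2$, and hence so does Theorem~\ref{thm:main}. For $W=\sqrt T$ we obtain $\err\le2(k+n^{3/2})/\sqrt T+\epsilon$, which implies \eqref{eq:goal}. \qed

\section{Proof of Proposition~\ref{pro:width}(c)}\label{app:c}

Let $m$ be a large integer, and put $n=32m$, $k=1$ and $T=6400n$. Nodes $1$ and $2$ are influenced only by themselves, and have $s_1=1$ and $s_2=3/5$. Every other node $i$ has $s_i=-1$, and its nonzero weights are $w_{ii}=13m$, $w_{i1}=4m-1$ and $w_{i2}=15m-1$, which sum to $n-2$. Then
\[
\ell_1=4m,\qquad\ell_2=15m,\qquad\ell_i=\frac{13m}{n-2}<\frac12\quad(i>2),\qquad\ell\cdot s=0 .
\]
The costs are as follows, where $\gamma=2\ell_3<1$.
\[
\begin{array}{c|ccc}
 &\ \text{adversary selects }1\ &\ \text{selects }2\ &\ \text{selects }i>2\ \\ \hline
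\text{leader selects }1\ &0&-2m&-8m+\gamma\\
\text{leader selects }2\ &-24m&6m&-24m+\gamma
\end{array}
\]
The first row gives $v\le0$. So for every $\delta\in[0,1]$, and under either reading of $(1+\delta)v$, the right side of \eqref{eq:source} is at most $1+4n^{3/2}/\sqrt T=1+1.6m<2m$.

In the notation of Appendix~\ref{app:b}, nodes $1$ and $2$ have scores $8mN_1+2R_1$ and $24mN_2+\frac85R_2$. All other scores are zero, so the leader almost surely selects node $1$ or node $2$. The adversary's best response to any sample is then also one of these nodes, since the second column of the table strictly dominates both the third column and selecting nothing.

Let $d=N_1-3N_2$. It falls by $3$ when the adversary selects node $1$, and rises by $1$ when she selects node $2$. For large $m$ we have $2W=160\sqrt n<8m$. Hence both players select node $1$ when $d>0$, and both select node $2$ when $d<0$. Starting from $0$, the value of $d$ therefore follows one of the cycles
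\[
0\to1\to-2\to-1\to0\qquad\text{or}\qquad0\to-3\to-2\to-1\to0 .
\]
In each cycle the leader surely selects node $2$ in at least two of the four steps. Since $4$ divides $T$, the output selects node $2$ with probability at least $1/2$. Its expected cost against an adversary who selects node $2$ is at least $\frac12(6m)+\frac12(-2m)=2m$, which violates \eqref{eq:source}. \qed

\end{document}
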